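# Entry-wise Byzantine faults on the simplex: mirror descent and a matching lower bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study one-pass distributed learning over the probability simplex in $\mathbb R^d$ under entry-wise Byzantine faults. Every coordinate has its own $\alpha$-fraction of faulty machines, chosen adaptively during the run, so that none of the $m$ machines need be entirely correct. The objective is convex and $L$-smooth, the entries of the gradient noise are bounded by one, and $\alpha$ is bounded away from $1/2$. We give a mirror descent algorithm whose expected error after $T\ge\log d$ iterations is $O\big(L\log d/T+(1/\sqrt m+\alpha)\sqrt{\log d/T}\big)$. Our main result determines how far this can be improved. If $\alpha m\ge 6\log(4d)$ and the term $L\log d/T$ is not dominant, the minimax error is of order**

$$\sqrt{\frac{\log d}{mT}}+\frac{\alpha}{\sqrt T}+\min\left\{\alpha\sqrt{\frac{\log d}{T}},\ \Big(\frac{L\alpha^2}{T}\Big)^{1/3}\right\}.$$

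**Thus the factor $\sqrt{\log d}$ in the Byzantine term is absent for linear objectives but necessary for sufficiently curved ones, however many machines are available. For long runs, the lower bound persists up to a factor $\sqrt{\log\log d}$ when the faults are fixed in advance. An example shows that the upper bound has no analogue on the $\ell_p$ ball for any $p\in(1,2]$.**

## I. Introduction

Distributed learning algorithms must tolerate worker machines that send wrong gradients. When an $\alpha$-fraction of $m$ machines is Byzantine, Alistarh, Allen-Zhu, and Li [1] obtained the error $\tilde O(1/\sqrt{mT}+\alpha/\sqrt T)$ in Euclidean space. Ding, Wei, and Jovanović [2] carried the method over to mirror descent. On the probability simplex, their noise assumption is entry-wise and their stated bound is logarithmic in the dimension.

Since the noise assumption is entry-wise, it is natural to let the faults be entry-wise too. Such faults arise when different coordinates travel over different links or are stored on different servers [3]. We ask whether the guarantee of [2] survives them, and whether the dimension must then enter the Byzantine term. We show that both answers are yes.

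### A. System model

Let $\mathcal W$ be the probability simplex in $\mathbb R^d$, $d\ge3$, and let $w^\star$ minimize $F(w)=\mathbb E_{z\sim\mathcal D}[f(w;z)]$ over $\mathcal W$. At iteration $t\in[T]$, the master broadcasts one point $w_t\in\mathcal W$. Machine $i\in[m]$ draws a fresh independent sample $z_t^i$ and sends $\nabla f(w_t;z_t^i)$. After $T$ iterations, the master outputs $\hat w\in\mathcal W$.

For each coordinate $j$, the adversary maintains sets

$$\emptyset=\mathcal B_0(j)\subseteq\mathcal B_1(j)\subseteq\dots\subseteq\mathcal B_T(j)\subseteq[m],\qquad |\mathcal B_T(j)|\le\alpha m .$$

At iteration $t$, it chooses $\mathcal B_t(j)$ and may overwrite entry $j$ of every machine in this set. It knows the problem, the algorithm, and all samples drawn so far, including the current ones. It does not know future samples. We call the faults *static* if the sets are chosen before the run. The model of [1], [2] is the static case with the same set in all coordinates.

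### B. Related work

The closest work is [2], whose running sums and median comparisons come from [1]. Both papers need a majority of machines whose entire gradients are correct.

Entry-wise Byzantine faults were introduced by Xie, Koyejo, and Gupta [3], [4]. They allow the faulty sets to change at every iteration and aggregate each iteration separately. Our model is the persistent version of theirs. Liu et al. [5] study mean estimation under coordinate-level corruption. Coordinate-wise medians and trimmed means are analyzed by Yin et al. [6], with stored data and polynomial dependence on $d$. We know of no earlier one-pass bound of order $T^{-1/2}$ with polylogarithmic dependence on $d$ under entry-wise faults. Related sequential problems include online robust mean estimation [7], where whole sensors are corrupted, and optimization with one corruption budget shared by all coordinates [8], [9].

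The lower bounds of order $\alpha/\sqrt T$ in [1], [6], [10] reduce to a single estimation problem. On the simplex, linear objectives cannot give a larger Byzantine term, by Theorem 4 below. Our lower bound instead forces the master to solve about $\log d$ estimation problems one after another.

We use several known ideas: past iterates as comparators [11], queries at running averages [12], chains of hidden terms [13], and indistinguishable contaminated laws [14].

### C. Our contributions

All bounds concern the expected error under Assumption 1 below. Let $V$ bound the entries of the noise, let $T\ge\log d$, and define

$$\sigma=V\Big(\alpha+\frac1{\sqrt m}\Big),\qquad S_\star=\min\Big\{\log d,\ 1+\Big(\frac{L\sqrt T}{\alpha V}\Big)^{2/3}\Big\}.$$

1. A polynomial-time variant of mirror descent has error $O(L\log d/T+\sigma\sqrt{\log d/T})$ under entry-wise faults (Theorem 3).
2. If $\alpha m\ge6\log(4d)$, every algorithm has worst-case error $\Omega(V\sqrt{\log d/(mT)}+\alpha V\sqrt{S_\star/T})$ (Theorem 8). This is the minimax rate when also $L\le\sigma\sqrt{T/\log d}$ (Corollary 9).
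3. If $\alpha m\ge6\log(4d)$ and $\alpha T\ge S_\star^3$, the lower bound holds for static faults with the loss of a factor $\sqrt{\log(2S_\star)}$ (Theorem 10).
4. On the $\ell_p$ ball with $1<p\le2$, in dimension $\lceil 2T/\alpha\rceil$ and with $\alpha m\ge6\log(4d)$, entry-wise faults force the error $\Omega(V(\alpha/T)^{1/p})$ (Proposition 11).

The new lower bounds use different faulty sets in different coordinates. They make no claim about whole-machine faults.

### D. Organization of the paper

Section II collects the tools. Sections III and IV present the algorithm and the upper bounds. Section V proves the lower bound, Section VI treats static faults and other norms, and Section VII concludes.

## II. Preliminaries

We write $w(j)$ for an entry of $w$, and $w(U)=\sum_{j\in U}w(j)$. Let $\nabla_t=\nabla F(w_t)$ and $X_t^i=\nabla f(w_t;z_t^i)-\nabla_t$. The noise $X^i_t$ is defined for all entries, corrupted or not. Let $\mathcal F_t$ be generated by the samples up to iteration $t$ and by the internal randomness of the master and the adversary. A sequence $a_t$ is *predictable* if $a_t$ is $\mathcal F_{t-1}$-measurable.

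*Assumption 1:* The function $F$ is convex and $L$-smooth, that is, $\|\nabla F(u)-\nabla F(w)\|_\infty\le L\|u-w\|_1$. The stochastic gradients are unbiased and $\|X_t^i\|_\infty\le V$. Finally, $0<\alpha\le1/2-\gamma$ for a fixed $\gamma>0$.

The letters $C,c$ denote positive constants that depend at most on $\gamma$. The *minimax error* $\mathcal R$ is the infimum, over randomized masters, of the supremum of $\mathbb EF(\hat w)-F(w^\star)$ over problems satisfying Assumption 1 and over adversaries.

Let $D(u,w)$ be the Kullback–Leibler divergence. We use the standard facts

$$D(u,w)\ge\tfrac12\|u-w\|_1^2,\qquad D(u,w)\ge\|\sqrt u-\sqrt w\|_2^2,\tag{1}$$

$$\max_{u\in\mathcal W}\ \{\langle g,u\rangle-D(u,w)\}=\log\sum_jw(j)e^{g(j)} .\tag{2}$$

If $w^+(j)\propto w(j)e^{-g(j)}$, then for all $u\in\mathcal W$,

$$\langle g,w^+-u\rangle=D(u,w)-D(u,w^+)-D(w^+,w).\tag{3}$$

Let $H\le T$ be a power of two. The index $h$ always ranges over $\{1,2,4,\dots,H\}$, and $\pi_h\propto h^{1/4}$ are weights that sum to one. For a trajectory $w_1,\dots,w_T$ in $\mathcal W$, define its *spread* and its *movement* by

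$$N=\sum_{j=1}^d\Big(\sum_{t=1}^Tw_t(j)^2\Big)^{1/2},\qquad M=\sum_h\frac{\pi_h}{h}\sum_{s=2}^{T-h}D(w_s,w_{s+h}).$$

The next lemma is a discrete form of the Sobolev embedding into $L^4$ of functions with a quarter of a derivative in $L^2$.

**Lemma 1:** Every trajectory satisfies $N\le C\big(T/\sqrt H+\sqrt H\,M\big)$.

*Proof:* See Appendix A. ∎

## III. Entry-wise Byzantine mirror descent

The algorithm runs a separate filter in each coordinate. We describe one filter and omit the coordinate index. Put

$$q=\lfloor\alpha m\rfloor+\lfloor\gamma m/2\rfloor,\qquad m'=m-2q\ge\gamma m .$$

Let $g_t^i$ be the entry reported by machine $i$, clipped to within $2V$ of the median of the $m$ reported entries. The filter keeps a set $\Omega_t$ of $m'$ machines, starting from $\Omega_1=[m']$, and returns

$$\xi_t=\frac1{m'}\sum_{i\in\Omega_t}g_t^i .\tag{4}$$

For a predictable *test sequence* $a=(a_t)$, it computes running sums and scores

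$$A_t^{il}=\sum_{s\le t}\mathbf 1\{i\in\Omega_s\}\,a_s\,g_s^l,\qquad Z_t^i=\big|A_t^{ii}-\operatorname{median}_{l\in[m]}A_t^{il}\big| .\tag{5}$$

Thus machine $i$ is compared with all machines on exactly those iterations at which its own entry was used. The filter uses two test sequences. For each of them, it marks the $q$ machines with the highest scores, breaking ties by index. The set $\Omega_{t+1}$ consists of the first $m'$ unmarked machines. Marks are recomputed at every iteration.

With the test sequences $1$ and $w_t(j)$, the faults would contribute about $\alpha VN$ to the cumulative error. For an arbitrary trajectory, $N$ can be of order $\min\{T,\sqrt{dT}\}$. We must therefore also stop the adversary from driving the iterates through many coordinates. For this purpose, the second test includes the vector

$$v_t=\sum_h\frac{\pi_h}h\sum_{\substack{t-h<s\le t\\ 2\le s\le T-h}}(w_s-w_t),\tag{6}$$

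which will control the movement $M$.

---
**Algorithm 1** Entry-wise Byzantine mirror descent

**Input:** step size $\eta$, window $H$, number of iterations $T$.

Let $w_1$ be uniform. For $t=1,\dots,T$:

1. Broadcast $w_t$ and receive the reports.
2. In each coordinate $j$, compute $\xi_t(j)$ by (4).
3. In each coordinate $j$, compute $\Omega_{t+1}$ from (5) with the tests $a_t=1$ and $a_t=v_t(j)-2w_t(j)$.
4. Set $w_{t+1}(j)\propto w_t(j)\exp(-\eta\,\xi_t(j))$.

**Output:** $\bar w=\frac1T\sum_{t=1}^Tw_{t+1}$.

---

## IV. Convergence analysis

### A. Key upper bounds

In each coordinate, define the error of the filter and its martingale part,

$$e_t=\xi_t-\nabla_t,\qquad \nu_t=\frac1{m'}\sum_{i\in\Omega_t\setminus\mathcal B_{t-1}}X_t^i .$$

**Lemma 2:** Run one filter for $n$ iterations at predictable query points, with two bounded predictable test sequences, one of which is identically $1$. For all $\lambda\in\mathbb R$:

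1. $\mathbb E[\nu_t|\mathcal F_{t-1}]=0$, $\ \mathbb E[e^{\lambda\nu_t}|\mathcal F_{t-1}]\le e^{C\lambda^2V^2/m}$, and $|e_t-\nu_t|\le C\alpha V$.
2. For either test sequence $a$, $\ \mathbb E\big|\sum_ta_t(e_t-\nu_t)\big|\le C\alpha V\,\mathbb E\|a\|_2$.
3. The average $\bar e=\frac1n\sum_te_t$ satisfies $\log\mathbb Ee^{\lambda\bar e}\le C|\lambda|\alpha V/\sqrt n+C\lambda^2V^2/(mn)$.

*Proof:* See Appendix B. ∎

### B. Statistical error bound

**Theorem 3:** Let Assumption 1 hold and $T\ge\log d$. Let $H$ be the largest power of two not exceeding $T/\log d$, and let $\eta=\min\{1/(2L),\,c/(\sigma\sqrt H)\}$ with $c$ small enough. Then Algorithm 1 satisfies

$$\mathbb EF(\bar w)-F(w^\star)\le C\left(\frac{L\log d}T+V\sqrt{\frac{\log d}{mT}}+\alpha V\sqrt{\frac{\log d}T}\right).$$

*Proof:* Here $e_t$ and $\nu_t$ denote the vectors formed from all coordinates. Define

$$\chi_t=\max_{w\in\mathcal W}\Big\{\langle e_t,w_t-w\rangle-\frac{D(w,w_t)}{2\eta}\Big\}\ge0 .$$

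Split the divergence into halves. Applying (2) to $\nu_t$ and (1) to $e_t-\nu_t$ gives

$$\chi_t\le\langle\nu_t,w_t\rangle+\frac1{4\eta}\log\sum_jw_t(j)e^{-4\eta\nu_t(j)}+2\eta\|e_t-\nu_t\|_\infty^2 .$$

Hence $\mathbb E\chi_t\le C\eta\sigma^2$, by Jensen's inequality and Lemma 2(1).

Convexity, smoothness, and (1) give $F(w_{t+1})-F(u)\le\langle\nabla_t,w_{t+1}-u\rangle+LD(w_{t+1},w_t)$ for every $u\in\mathcal W$. By (3) and $L\le1/(2\eta)$,

$$F(w_{t+1})-F(u)\le\frac{D(u,w_t)-D(u,w_{t+1})}\eta+\langle e_t,u-w_t\rangle+\chi_t .\tag{7}$$

Let $R=\sum_{t=1}^T(F(w_{t+1})-F(w^\star))$. Summing (7) with $u=w^\star$ yields

$$R\le\frac{\log d}\eta+\sum_t\langle e_t,w^\star-w_t\rangle+\sum_t\chi_t .\tag{8}$$

Next, take $u=w_s$ with $2\le s\le T-h$, and sum (7) over $s\le t<s+h$. Since $F(w_{t+1})\ge F(w^\star)$,

$$\frac{D(w_s,w_{s+h})}\eta\le h\big(F(w_s)-F(w^\star)\big)+\sum_{t=s}^{s+h-1}\big(\langle e_t,w_s-w_t\rangle+\chi_t\big).$$

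Multiply by $\pi_h/h$ and sum over $s$ and $h$. By (6),

$$\frac M\eta\le R+\sum_t\langle e_t,v_t\rangle+\sum_t\chi_t .\tag{9}$$

Adding twice (8) to (9) gives

$$R+\frac M\eta\le\frac{2\log d}\eta+2\sum_t\langle e_t,w^\star\rangle+\sum_t\langle e_t,v_t-2w_t\rangle+3\sum_t\chi_t .$$

The two sums involving $e_t$ correspond to the two tests. Moving averages are contractions in $\ell_2$, so the second test in coordinate $j$ has $\ell_2$-norm at most $4(\sum_tw_t(j)^2)^{1/2}$. The contributions of $\nu_t$ have mean zero. Lemma 2(2) therefore gives

$$\mathbb E\Big[R+\frac M\eta\Big]\le\frac{2\log d}\eta+C\alpha V\big(\sqrt T+\mathbb EN\big)+C\eta\sigma^2T .$$

Now apply Lemma 1. For small $c$, the resulting term $C\alpha V\sqrt H\,\mathbb EM$ is at most $\mathbb EM/\eta$ and cancels. We are left with

$$\mathbb ER\le\frac{2\log d}\eta+\frac{C\sigma T}{\sqrt H}\le C\big(L\log d+\sigma\sqrt{T\log d}\big).$$

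Convexity gives $F(\bar w)-F(w^\star)\le R/T$. ∎

### C. Nearly linear objectives

When $L$ is small, it is better to query only a few points. Use $S\le T$ stages of $n=\lfloor T/S\rfloor$ iterations, and let $x_1=u_1$ be uniform. In stage $k$, query $x_k$ repeatedly and restart the filters, with both tests equal to $1$. Let $\bar\xi_k$ be the average of $\xi_t$ over the stage, and set

$$u_{k+1}(j)\propto u_k(j)e^{-\eta k\bar\xi_k(j)},\qquad x_{k+1}=\frac{k-1}{k+1}\,x_k+\frac2{k+1}\,u_{k+1}.$$

**Theorem 4:** Let Assumption 1 hold and $\eta=\sqrt{mn\log d/(S^3V^2)}$. Then

$$\mathbb EF(x_{S+1})-F(w^\star)\le C\left(\frac LS+V\sqrt{\frac{\log d}{mT}}+\alpha V\sqrt{\frac ST}\right).$$

*Proof:* Let $\Delta_k=F(x_k)-F(w^\star)$ and $\bar e_k=\bar\xi_k-\nabla F(x_k)$. Smoothness, convexity, and $\|u_{k+1}-x_k\|_1\le2$ give

$$\tfrac{k(k+1)}2\Delta_{k+1}\le\tfrac{k(k-1)}2\Delta_k+k\langle\nabla F(x_k),u_{k+1}-w^\star\rangle+4L .$$

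By (3) and (2), the middle term on the right is at most

$$\frac{D(w^\star,u_k)-D(w^\star,u_{k+1})}\eta+k\langle\bar e_k,w^\star\rangle+\frac1\eta\log\sum_ju_k(j)e^{-\eta k\bar e_k(j)} .$$

Lemma 2 applies conditionally on the earlier stages, if we regard existing faults as occurring at the first iteration of the stage. The last two terms thus have expectation at most $Ck\alpha V/\sqrt n+C\eta k^2V^2/(mn)$. Sum over $k$ and divide by $S(S+1)/2$. ∎

## V. Lower bound

In the constructions we take $V=1$, which is no loss by scaling. We use the convex losses

$$f(w;z)=F(w)+\langle z,w\rangle,\tag{10}$$

where the entries of $z$ are independent with density $\varphi(y)=\frac{315}{256}(1-y^2)_+^4$.

### A. What the adversary can hide

**Lemma 5:** Consider (10) with $\alpha m\ge6\log(4d)$. Let $b_t\in\mathbb R^d$ be a function of $F$ and $w_1,\dots,w_t$. Suppose that $\sum_tb_t(j)^2\le(\alpha/21)^2$ for every $j$ and every sequence of queries. In the *ideal experiment*, every machine reports $\nabla F(w_t)-b_t+z_t^i$. There is an adversary whose reports can be coupled to agree with the ideal experiment throughout the run with probability at least $3/4$.

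*Proof:* See Appendix C. ∎

A signal of size $\epsilon$ can thus be hidden for about $\alpha^2/\epsilon^2$ iterations, with a separate budget in each coordinate. We now build a function that lets the adversary spend these budgets one after another.

### B. A hard family of functions

Let $S\ge1$ be an integer with $2^{20S}\le d$. Put $K=2S$ and $B=2^{10}$. Take a complete $B$-ary tree of depth $K$ whose leaves are the first $B^K$ coordinates. Identify the root with $[d]$ and every other node with the set of leaves below it. A leaf $J$ determines a path $[d]=U_0\supset U_1\supset\dots\supset U_K=\{J\}$.

Let $r_0=\lceil\log_4K\rceil$. For $l\in[K]$, define the linear forms

$$\mu_l(w)=w(U_{l-1}\setminus U_l),\qquad \zeta_l(w)=\mu_l(w)-\sum_{r=1}^{r_0}3^{-r}\mu_{l-r}(w),$$

where $\mu_l=0$ for $l\le0$. The hard function is

$$F_J(w)=\epsilon\sum_{l=1}^K\psi(\zeta_l(w)),\qquad \psi(x)=\int_0^x\min\{1,(4Ky)_+\}\,dy .$$

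The subtracted terms in $\zeta_l$ keep a deep level inactive unless the query already favors the correct node. Part (2) of the next lemma makes this precise. We use the convention $0/0=0$.

**Lemma 6:**

1. $F_J$ is convex and $6K\epsilon$-smooth. Its minimum is $0$, and $F_J(w)\ge\epsilon/8$ whenever $w(J)\le1/2$.
2. If $k,r\ge0$ and $l=k+r+1\le K$, then $\psi'(\zeta_l(w))\le4^r\,w(U_{l-1})/w(U_k)$.

*Proof:* See Appendix D. ∎

Divide the run into $S$ stages of at most $n=\lceil T/S\rceil$ iterations. Each stage has a *disclosed node* $U_k$, starting with the root. During the stage, the adversary hides

$$b_t=\epsilon\sum_{l>k}\psi'(\zeta_l(w_t))\,\nabla\zeta_l .\tag{11}$$

The visible part $\nabla F_J(w_t)-b_t$ depends on $J$ only through $U_k$.

At the end of a stage with $k<K$, call a node $U$ that lies $r\ge1$ levels below $U_k$ *heavy* if

$$\frac1n\sum_{t\text{ in the stage}}\frac{w_t(U)}{w_t(U_k)}\ge8^{-r}.$$

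The node $U_k$ itself also counts as heavy. The next disclosed node is $U_{k'}$, where $k'$ is the largest $l\le K$ such that $U_{l-1}$ is heavy. In particular, $k'>k$. Once $k=K$, the disclosed node no longer changes.

**Lemma 7:**

1. For every $J$, every $j$, and every sequence of queries, $\sum_tb_t(j)^2\le\frac92n\epsilon^2$.
2. If $J$ is a uniformly random leaf, then every master has $\mathbb P(\hat w(J)>1/2)\le1/4$ in the ideal experiment.

*Proof:* (1) Fix $l$ and consider the stages with $k<l$. The last of them contributes at most $n$ to $\sum_t\psi'(\zeta_l(w_t))^2$. In each earlier one, $U_{l-1}$ was not heavy. By Lemma 6(2) and $0\le\psi'\le1$, such a stage contributes at most $n4^r8^{-r}=n2^{-r}$, where $r=l-1-k\ge1$. These values of $r$ are distinct, so the total is at most $2n$.

The coefficients of $w(j)$ in $\zeta_1,\dots,\zeta_K$ have absolute values summing to at most $3/2$. Minkowski's inequality in (11) gives $(\sum_tb_t(j)^2)^{1/2}\le\frac32\epsilon\sqrt{2n}$.

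(2) Fix the randomness of the master and all the $z_t^i$. The queries of a stage, and hence its heavy nodes, are then determined by the nodes disclosed so far. The output is determined by the sequence of the $S$ disclosed nodes. We count these sequences.

The depths increase strictly until they reach $K$, so there are at most $2^K$ sequences of depths. Nodes at the same depth are disjoint, so at most $8^r$ heavy nodes lie $r$ levels below $U_k$. A move from depth $k$ to depth $k'$ ends at a child of a heavy node, and therefore has at most $8^{k'-k-1}B$ possible destinations. The number of sequences is thus at most

$$2^K\,8^K\,B^S=2^{9K}.$$

Each output has at most one entry above $1/2$, and there are $2^{10K}$ leaves. The probability of success is at most $2^{-K}\le1/4$. ∎

### C. The minimax error

**Theorem 8:** If $T\ge\log d$ and $\alpha m\ge6\log(4d)$, then for an absolute constant $c>0$,

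$$\mathcal R\ge c\,V\sqrt{\frac{\log d}{mT}}+c\,\alpha V\sqrt{\frac{S_\star}T}.$$

*Proof:* It suffices to prove each term separately.

Suppose first that $S_\star\ge14$. Take $S=\lfloor S_\star/14\rfloor$ and $\epsilon=\alpha/(45\sqrt n)$. Then $2^{20S}\le d$, $S\le T$, and $S\le S_\star-1\le(L\sqrt T/\alpha)^{2/3}$. Hence $6K\epsilon\le\alpha S^{3/2}/\sqrt T\le L$, and $F_J$ is $L$-smooth. Moreover, $\frac92n\epsilon^2=\alpha^2/450\le(\alpha/21)^2$, so Lemma 5 applies to (11). By Lemma 7(2), the actual output has $\hat w(J)\le1/2$ with probability at least $1/2$. By Lemma 6(1) and $n\le2T/S$, the expected error is at least $\epsilon/16\ge c\alpha\sqrt{S_\star/T}$.

If $S_\star<14$, take $F(w)=-\epsilon w(J)$ with $J$ uniform in $[d]$ and $\epsilon=\alpha/(21\sqrt T)$. Apply Lemma 5 with $b_t=\nabla F$. The ideal reports are independent of $J$, so the error is at least $\epsilon/2$ with probability at least $1-1/3-1/4$.

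The first term is the usual fault-free bound. Let $f(w;z)=\langle z,w\rangle$, where the entries of $z$ are independent and equal to $\pm1/2$. All are centered, except that $\mathbb Ez(J)=-\epsilon$, with $\epsilon^2=\log d/(40mT)$ and $J$ uniform in $[d]$. The law of the $mT$ samples has divergence at most $4mT\epsilon^2=0.1\log d$ from the centered law. By Fano's inequality, $\mathbb P(\hat w(J)>1/2)\le0.1+\log2/\log d<3/4$. The expected error is at least $\epsilon/8$. ∎

**Corollary 9:** Let $\alpha\le1/2-\gamma$, $T\ge\log d$, $\alpha m\ge6\log(4d)$, and $L\le\sigma\sqrt{T/\log d}$. Then, up to constants depending only on $\gamma$,

$$\mathcal R\asymp V\sqrt{\frac{\log d}{mT}}+\frac{\alpha V}{\sqrt T}+\min\left\{\alpha V\sqrt{\frac{\log d}T},\ \Big(\frac{L\alpha^2V^2}T\Big)^{1/3}\right\}.$$

*Proof:* The sum of the last two terms is of order $\alpha V\sqrt{S_\star/T}$, so Theorem 8 gives the lower bound. If $S_\star=\log d$, the upper bound follows from Theorem 3 and the condition on $L$. Otherwise, use Theorem 4 with $S=\lceil S_\star\rceil$, for which $L/S\le\alpha V\sqrt{S/T}$. ∎

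*Remark 1:* Fix $L>0$ and all other parameters, with $\alpha m\ge6\log(4d)$. For all large $T$, the corollary applies and $S_\star=\log d$, so Algorithm 1 is minimax optimal up to a constant.

*Remark 2:* The two factors $\sqrt{\log d}$ have different origins. The first comes from the maximum of $d$ noisy averages, and its term vanishes as $m\to\infty$. The second counts the stages of a sequential search, and its term does not depend on $m$.

## VI. Static faults and other norms

The adversary of Lemma 5 chooses the faulty entries during the run. Most of the lower bound survives without this power.

**Theorem 10:** Let $T\ge\log d$, $\alpha m\ge6\log(4d)$, and $\alpha T\ge S_\star^3$. Even against static faults, every master has worst-case expected error at least

$$c\,V\sqrt{\frac{\log d}{mT}}+c\,\alpha V\sqrt{\frac{S_\star}{T\log(2S_\star)}} .$$

*Proof:* See Appendix E. ∎

For whole-machine faults, [2, Theorem 10] also treats norms with a 2-smooth dual, such as $\ell_p$ with $1<p\le2$. That result does not extend to our adversary.

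**Proposition 11:** Let $\mathcal W$ be the unit $\ell_p$ ball with $1<p\le2$, let $d=\lceil2T/\alpha\rceil$, and let $\alpha m\ge6\log(4d)$. Over linear losses whose gradient noise has dual norm at most $V$, every master has worst-case expected error at least $cV(\alpha/T)^{1/p}$ under entry-wise faults.

*Proof:* Let $\theta\in\{\pm1\}^d$ be uniformly random, let $z$ be uniform in $[d]$, and let $f(w;z)=-\frac V2\theta(z)w(z)$. The noise has dual norm at most $V$, and $F(w^\star)=-\frac V2d^{-1/p}$.

The adversary corrupts entry $j$ of machine $i$ when this machine first draws $z=j$, and reports zero there, as long as its budget allows. Each entry needs to be corrupted with probability at most $T/d\le\alpha/2$, independently across machines. By the Chernoff bound, the budget suffices in all coordinates with probability at least $1-de^{-\alpha m/6}\ge3/4$. This event is independent of $\theta$. On it, the master sees only zeros, so $F(\hat w)$ has conditional mean zero. The expected error is at least $\frac38Vd^{-1/p}$. ∎

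*Remark 3:* In Euclidean space, this bound is $V\sqrt{\alpha/T}$ instead of $\alpha V/\sqrt T$. For every $p\in(1,2]$ and fixed $T$, it exceeds $\alpha V/\sqrt T$ by a power of $1/\alpha$ as $\alpha\to0$.

## VII. Conclusion

On the simplex, Byzantine mirror descent can be made to tolerate a different set of faulty machines in every coordinate. Under the conditions of Corollary 9, we have determined the minimax expected error up to constants. Its Byzantine term grows from $\alpha V/\sqrt T$ to $\alpha V\sqrt{\log d/T}$ as the curvature increases. We have not determined the rate when $\alpha m<6\log(4d)$ or when the term $L\log d/T$ dominates. For static faults, a gap of order $\sqrt{\log\log d}$ remains.

## Appendix

### A. Proof of Lemma 1

Let $u_j(t)=\sqrt{w_t(j)}$ for $2\le t\le T$, and $u_j(t)=0$ for all other integers $t$. Then $N\le1+\sum_j\|u_j\|_4^2$. Define

$$P_hu(t)=\frac1h\sum_{s=0}^{h-1}u(t+s),\qquad \delta_hu(t)=u(t)-u(t+h).$$

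Since $P_h-P_{2h}=\frac12P_h\delta_h$, we have $u=P_{2H}u+\frac12\sum_hP_h\delta_hu$. Also,

$$\|P_hu\|_4^2\le\|P_hu\|_\infty\|P_hu\|_2\le h^{-1/2}\|u\|_2^2 .$$

Let $M_h=\frac1h\sum_{s=2}^{T-h}D(w_s,w_{s+h})$. By (1), $\sum_j\|\delta_hu_j\|_2^2\le h(2+M_h)$, where $2h$ accounts for the two ends of the trajectory. Minkowski's inequality over $j$, followed by Jensen's inequality for the weights $\pi_h$, gives

$$\Big(\sum_j\|u_j\|_4^2\Big)^{1/2}\le\frac{\sqrt T}{H^{1/4}}+\sum_hh^{1/4}\sqrt{2+M_h}\le\frac{\sqrt T}{H^{1/4}}+CH^{1/4}\sqrt{2+M}.$$

Square this and use $1\le\sqrt H\le T/\sqrt H$.

### B. Proof of Lemma 2

(1) The median report lies between two uncorrupted entries, so it is within $V$ of $\nabla_t$. Clipping therefore leaves uncorrupted entries unchanged, and $Y_t^i=g_t^i-\nabla_t$ always satisfies $|Y_t^i|\le3V$. Hence $|e_t-\nu_t|\le4V\alpha m/m'$. The set $\Omega_t\setminus\mathcal B_{t-1}$ is predictable, so the claims on $\nu_t$ follow from Hoeffding's lemma.

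(2) Define

$$W_t^{il}=\sum_{s\le t}\mathbf 1\{i\in\Omega_s\}a_sX_s^l,\qquad G_t^i=\sum_{s\le t}\mathbf 1\{i\in\Omega_s\}a_sY_s^i,$$

$$\Theta(a)=\frac1m\max_{t\le n}\ \max\Big\{\max_i\sum_l|W_t^{il}|,\ \sum_l|W_t^{ll}|\Big\}.$$

*A pathwise bound.* Fix $i$ and subtract $\sum_{s\le t}\mathbf 1\{i\in\Omega_s\}a_s\nabla_s$ from every $A_t^{il}$. The result is $G_t^i$ for $l=i$, and $W_t^{il}$ for $l\notin\mathcal B_n$. At least $\gamma m$ values with $l\notin\mathcal B_n$ lie weakly on each side of the median. The shifted median thus has absolute value at most $\Theta/\gamma$, and

$$\big|Z_t^i-|G_t^i|\big|\le\Theta/\gamma .$$

If $i\in\Omega_{t+1}$, then at least $q+1$ machines have score at least $Z_t^i$. At least $\gamma m/2$ of them lie outside $\mathcal B_n$, and one of these has $|G_t^l|=|W_t^{ll}|\le2\Theta/\gamma$. Hence $|G_t^i|\le4\Theta/\gamma$. Since $G^i$ changes only when machine $i$ is used,

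$$|G_t^i|\le4\Theta/\gamma+3V\|a\|_2\quad\text{for all }i,t .$$

A machine corrupted at iteration $\tau$ contributes $G_n^i-G_{\tau-1}^i-\mathbf 1\{i\in\Omega_\tau\}a_\tau X_\tau^i$ to $m'\sum_ta_t(e_t-\nu_t)$. The other machines contribute nothing. Therefore

$$\Big|\sum_ta_t(e_t-\nu_t)\Big|\le C\alpha\big(\Theta+V\|a\|_2\big).\tag{12}$$

*A bound on $\Theta$.* Suppose first that $\|a\|_2\le\rho$ for a constant $\rho$. Writing absolute values as maxima over signs shows that $m\Theta$ is the largest running maximum among $(m+1)2^m\le4^m$ martingales. Each increment is a sum of $m$ conditionally independent centered terms bounded by $V|a_s|$. The maximal Azuma–Hoeffding inequality gives, for $x\ge0$,

$$\mathbb P\big(\Theta>V\rho(2+x)\big)\le4^me^{-m(2+x)^2/2}\le e^{-mx^2/2}.\tag{13}$$

In particular, $\mathbb E\Theta\le4V\rho$.

For general $a$ and $r\in\mathbb Z$, let $a^{(r)}$ keep the terms $a_t$ with $4^{r-1}<\sum_{s\le t}a_s^2\le4^r$ and replace the others by zero. This sequence is predictable and has norm at most $2^r$. Conditioning on the past just before its first nonzero term gives $\mathbb E\Theta(a^{(r)})\le4V2^r\,\mathbb P(a^{(r)}\ne0)$. With the sets $\Omega_s$ held fixed, $\Theta$ is subadditive in $a$. Also, $\sum_r2^r\mathbf 1\{a^{(r)}\ne0\}\le4\|a\|_2$. Hence $\mathbb E\Theta(a)\le16V\,\mathbb E\|a\|_2$, and (12) proves the claim.

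(3) Take $a\equiv1$ and let $\bar\nu=\frac1n\sum_t\nu_t$. By (12) and (13), $|\bar e-\bar\nu|\le C\alpha V(1+\omega)/\sqrt n$, where $\omega\ge0$ and $\mathbb P(\omega>x)\le e^{-mx^2/2}$. Integrating this tail gives $\mathbb Ee^{s\omega}\le e^{3s+s^2/(2m)}$ for $s\ge0$. Part (1) gives $\mathbb Ee^{2\lambda\bar\nu}\le e^{C\lambda^2V^2/(mn)}$. The Cauchy–Schwarz inequality completes the proof.

### C. Proof of Lemma 5

Fix $F$ and the randomness of the master. We first let the adversary ignore its budget.

Consider entry $j$ of machine $i$, and let $y_t$ be its value minus $\nabla_t(j)-b_t(j)$. For a correct entry, $y_t$ has density $\varphi_t=\varphi(\cdot-b_t(j))$. We want the reported $y_t$ to have density $\varphi$. Let $p_t$ be the probability that the entry is uncorrupted after iteration $t$, given all reports so far. Thus $p_0=1$. The adversary acts as follows, using independent randomness for each entry.

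- An uncorrupted entry with value $y$ is left alone with probability $\min\{1,\varphi(y)/(p_{t-1}\varphi_t(y))\}$, and is corrupted otherwise.
- A corrupted entry, old or new, reports a draw from the density proportional to $(\varphi-p_{t-1}\varphi_t)_+$.

The uncorrupted outcomes have subdensity $\min\{\varphi,p_{t-1}\varphi_t\}$, and the corrupted outcomes supply the rest of $\varphi$. Hence the reported $y_t$ has density $\varphi$, and

$$p_t=\min\{1,\ p_{t-1}\varphi_t(y_t)/\varphi(y_t)\}.$$

By induction, the corruption indicators of different entries are independent given the reports. So the new values $y_t$ are independent across entries, and the reports have exactly the ideal law.

It remains to count the corruptions. Direct integration gives $\int((\sqrt\varphi)')^2=3$, so $\int(\sqrt\varphi-\sqrt{\varphi_t})^2\le3b_t(j)^2$. Given the earlier reports,

$$\mathbb E(1-\sqrt{p_t})^2\le\int\big(\sqrt\varphi-\sqrt{p_{t-1}\varphi_t}\big)^2\le(1-\sqrt{p_{t-1}})^2+3b_t(j)^2 .$$

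Let $\beta=\alpha/21$. By Jensen's inequality,

$$\Gamma_t=1+2\Big[(1-\sqrt{p_t})^2+3\beta^2-3\sum_{s\le t}b_s(j)^2\Big]^{1/2}$$

is a supermartingale. By conditional independence, so is the product of these processes over the $m$ machines. We have $\Gamma_0=1+2\sqrt3\beta\le e^{\alpha/6}$ and $\Gamma_T\ge3-2\sqrt{p_T}\ge2-p_T$. Therefore

$$\mathbb E\,2^{|\mathcal B_T(j)|}=\mathbb E\prod_i(2-p_T^i)\le e^{\alpha m/6}.$$

By Markov's inequality and a union bound, some coordinate exceeds its budget with probability at most $de^{-\alpha m/2}\le1/4$. The actual adversary follows this strategy and stops attacking if it would exceed its budget.

### D. Proof of Lemma 6

(1) The function $\psi$ is convex and nonnegative, and $\psi'$ is $4K$-Lipschitz. Each $\zeta_l$ has coefficients in $[-1,1]$. For each $j$, the absolute coefficients of $w(j)$ sum to at most $3/2$ over $l$. This gives convexity and the smoothness constant $6K\epsilon$.

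All the $\zeta_l$ vanish at the vertex $J$, so the minimum is $0$. Finally, $\psi(x)\ge x-1/(8K)$ and $\sum_l\zeta_l\ge\frac12\sum_l\mu_l=\frac12(1-w(J))$. Hence $F_J(w)\ge\epsilon\big(\frac12(1-w(J))-\frac18\big)$.

(2) We may assume $\zeta_l(w)>0$, so that $w(U_k)\ge\mu_l>0$. If $r=0$, the right-hand side equals $1$. If $1\le r\le r_0$, then

$$w(U_{l-1})\ge\mu_l>3^{-r}(\mu_{k+1}+\dots+\mu_{l-1})=3^{-r}\big(w(U_k)-w(U_{l-1})\big).$$

Thus $w(U_k)\le(3^r+1)w(U_{l-1})\le4^rw(U_{l-1})$, and the right-hand side is at least $1$. If $r>r_0$, then $\psi'(\zeta_l)\le4K\mu_l\le4^rw(U_{l-1})$, and $w(U_k)\le1$.

### E. Proof of Theorem 10

The first term was proved without faults. For the second, suppose that $S_\star\ge14$. Use the construction of Section V-B with $S=\lfloor S_\star/14\rfloor$ and with a smaller $\epsilon$, chosen below. Fix an entry $(i,j)$ and define $y_t$ as in Appendix C.

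*A short list of biases.* If $j\in U_{l-1}\setminus U_l$, then $w(j)$ appears only in $\zeta_l,\dots,\zeta_{\min\{l+r_0,K\}}$. Thus $b_t(j)$ is determined by the query, the disclosed depth, and the node $U_{\min\{l+r_0,K\}}$. Given $j$ and $l$, this node has at most $B^{r_0+1}$ possible values. If $j=J$, the bias is zero.

There is therefore a list of $N_0=1+KB^{r_0+1}$ rules, not depending on $J$, such that rule $v$ computes a number $b_t^v$ from the queries and the disclosed depths. One rule, determined by $J$, gives the true bias. We have $\log N_0\le C\log K$ and $|b_t^v|\le3\epsilon/2$. Set each rule to zero from the iteration at which its sum of squares would exceed $\frac92n\epsilon^2$. By Lemma 7(1), this does not alter the true rule. For a small absolute constant $c_0$, put

$$\epsilon=\frac{c_0\alpha}{\sqrt{n\log N_0}},\qquad\lambda=\frac{8\log N_0}\alpha,\qquad\kappa=\frac\alpha{4T}.$$

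*Likelihood ratios.* On $[-2,2]$, define the densities $\phi_b(y)=(1-\kappa)\varphi(y-b)+\kappa/4$. For $|b|\le3\epsilon/2$, the assumption $\alpha T\ge S_\star^3$ gives

$$\lambda|b|\kappa^{-1/4}\le Cc_0\Big(\frac{S^2\log^2N_0}{\alpha T}\Big)^{1/4}\le Cc_0 .$$

In particular, $|b|\le\kappa^{1/4}$. Since $\varphi^{1/4}$ is Lipschitz,

$$|\phi_b-\phi_0|\le C|b|\big(\varphi^{1/4}+|b|\big)^3\le C|b|\,\phi_0^{3/4}.$$

Under $\phi_0$, the variable $\delta=\phi_b/\phi_0-1$ thus has mean zero and second moment at most $Cb^2$. For small $c_0$, it also satisfies $\lambda|\delta|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get

$$I(b):=\mathbb E(1+\delta)^\lambda\le\mathbb Ee^{\lambda\delta}\le e^{C\lambda^2b^2}.$$

*One law that covers the whole list.* Define

$$G_t^v=\prod_{s\le t}\frac{\big(\phi_{b_s^v}(y_s)/\phi_0(y_s)\big)^\lambda}{I(b_s^v)},\qquad Q_t=\Big(1-\frac1\lambda+\frac1{\lambda N_0}\sum_vG_t^v\Big)\prod_{s\le t}\phi_0(y_s).$$

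Then $Q_0=1$ and $\int Q_t\,dy_t=Q_{t-1}$. Since $1-1/\lambda+x/\lambda\ge x^{1/\lambda}$ for $x\ge0$, every rule $v$ satisfies

$$Q_t\ge\exp\Big(-\frac{\log N_0}\lambda-C\lambda n\epsilon^2\Big)\prod_{s\le t}\phi_{b_s^v}(y_s)\ge\Big(1-\frac\alpha2\Big)\prod_{s\le t}\varphi(y_s-b_s^v).$$

The last step uses that the exponential is at least $e^{-\alpha/4}$ for small $c_0$, and that $(1-\kappa)^T\ge1-\alpha/4$.

*The attack.* Let $\rho_t=Q_t-(1-\alpha/2)\prod_{s\le t}\varphi(y_s-b_s(j))$. Then $\rho_t\ge0$, $\rho_0=\alpha/2$, and $\int\rho_t\,dy_t=\rho_{t-1}$. Before the run, the adversary corrupts each entry independently with probability $\alpha/2$. A corrupted entry draws $y_t$ from the density $\rho_t/\rho_{t-1}$.

Summing over the fault patterns shows that the joint density of all the $y_t$ is the product of $Q_T$ over the entries. Given the past, the entries are therefore independent with densities $Q_t/Q_{t-1}$. These densities involve $J$ only through the disclosed nodes. Generate the draws from independent uniform variables, and fix those variables in place of the $z_t^i$. The count in Lemma 7(2) then applies unchanged.

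By the Chernoff bound, some coordinate exceeds its budget with probability at most $de^{-\alpha m/6}\le1/4$. In that case, the actual adversary corrupts nothing. The expected error is at least $\epsilon/16$, as required.

If $S_\star<14$, repeat the argument with $F(w)=-\epsilon w(J)$, $J$ uniform in $[d]$, $S=1$, $n=T$, and the $N_0=2$ constant rules $0$ and $-\epsilon$. The law $Q_T$ is then independent of $J$, and the error is at least $\epsilon/2$ with probability at least $5/12$.
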